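\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{{\rm T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{\LARGE \bf Network-Size-Independent Non-Ergodic Rates for Distributed Consensus and Economic Dispatch with Randomly Placed Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider nonsmooth convex consensus optimization and economic dispatch when an arbitrary population of agents is placed at random on a connected graph. We show that the attainable rate is then governed by the growth of balls in the graph, rather than by its spectral gap. On every graph, a weighted and damped linearized method of multipliers reduces the expected per-agent cost error and power mismatch of its $k$th iterate to order $k^{-1}\sum_{r<k}V(r)^{-1/2}$, averaged over the nodes, where $V(r)$ counts the nodes within distance $r$. This is always $O(1/\sqrt{k})$, with a constant independent of the network size, the topology and the dimension. With a logarithmic factor more rounds, the agents' own iterates attain the same accuracy for the global consensus objective, down to the level $1/\sqrt n$ on $n$ nodes. Lower bounds show that, for dispatch on large graphs with $V(r)\asymp r^\nu$, the optimal rate is $k^{-\nu/2}$ if $\nu<2$, among all algorithms, and $1/k$ if $\nu>2$, among black-box algorithms. On vertex-transitive graphs of bounded degree, the dispatch bound is optimal among black-box algorithms up to a factor $\log^2 k$.
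\end{abstract}

\section{Introduction}\label{sec:intro}
Distributed optimization is used in power systems and machine learning largely because it is expected to scale. Each agent solves a small local problem and talks only to its neighbors, so its work per iteration does not grow with the network. This advantage is lost if the number of iterations grows instead. It is therefore important to know what accuracy $k$ iterations can deliver on a network that is arbitrarily large.

For consensus coupling with nonsmooth convex objectives, available methods include proximal EXTRA \cite{shi}, primal--dual methods with ergodic $O(1/k)$ rates \cite{lan}, and an accelerated method whose last-iterate residual is $o(1/k)$ \cite{pu}. For the equality coupling of economic dispatch, Ref.~\cite{nedic} bounds the residual of the optimality conditions, and \cite{qiu2} obtains a non-ergodic $O(1/k)$ rate for strongly convex costs. Our starting point is the work of Qiu and Lin \cite{qiu}, which treats both couplings with one linearized method of multipliers and proves non-ergodic $O(1/\sqrt k)$ rates for the cost and the constraint violation under convexity.

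The constants in these results involve the spectral gap, or the norm of the optimal multiplier in the metric of the Laplacian pseudoinverse. For worst-case data, a dependence on the network cannot be avoided \cite{arjevani,scaman}, because complementary pieces of the problem can be put at opposite ends of the graph. Data are often not arranged in this way. Training samples are shuffled among machines, and the experiment of \cite{qiu} places its generators at random on a path-like graph. Averaging the known bounds over the placement does not resolve the issue. It yields a factor involving the mean effective resistance, which is bounded on three-dimensional lattices but diverges on rings, planar grids and deep trees. On a ring of $n$ agents, the per-agent cost bound of \cite{qiu} is then at best of order $\sqrt{n/k}$.

The closest earlier work in spirit is \cite{vogels}, which explains why decentralized stochastic gradient descent on smooth, strongly convex problems remains effective on very large graphs. Ref.~\cite{richards} obtains statistical rates for independent samples, including nonsmooth losses, with iteration counts that depend on the spectral gap. We are not aware of size-independent rates for nonsmooth dispatch, or of a determination of the optimal rate under random placement.

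This paper provides both. Let $V_i(r)$ be the number of nodes within distance $r$ of node $i$, let $D$ be the diameter, and define
\begin{equation}\label{Psi}
\Psi(k)=\frac1{nk}\sum_{i=1}^n\ \sum_{r=0}^{\min\{k,D\}-1}\frac1{\sqrt{V_i(r)}} .
\end{equation}
Since $V_i(r)\ge r+1$ for $r\le D$, every connected graph satisfies
\begin{equation}\label{universal}
\Psi(k)\le \frac{2\sqrt{\min\{k,D\}}}{k}\le\frac2{\sqrt k}.
\end{equation}
We establish the following results, in expectation over the placement.
\begin{enumerate}
\item For consensus optimization, we modify the method of \cite{qiu} so that its last iterate has per-agent objective error $O(\Psi(k))$. For Lipschitz objectives, after $k\ln k$ rounds the agents' own iterates have average error $O(\Psi(k)+n^{-1/2})$ for the \emph{global} objective.
\item For economic dispatch, we obtain the non-ergodic rate $O(\Psi(k))$ for the per-agent cost error and mismatch. Each round needs one local minimization and one vector per neighbor.
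\item We prove two lower bounds on general graphs. They show that the dispatch rate is optimal up to a constant under polynomial growth of any exponent other than two, and up to $\log^2k$ on vertex-transitive graphs of bounded degree.
\end{enumerate}

Several tools are borrowed. The damping is Halpern's \cite{halpern}, with the weights and residual estimate of \cite{sabach}. The multiscale routing behind \eqref{Psi} follows the analysis of empirical transport costs \cite{dudley,akt}, and its clusters are chosen by the greedy rule of \cite{mettu}. The bound on the global objective uses algorithmic stability \cite{bousquet,shalev}. The black-box lower bound is a randomized form of the chain constructions in \cite{arjevani,woodworth,scaman}.

Section \ref{sec:consensus} presents and analyzes the consensus algorithm, and Section \ref{sec:dispatch} carries it over to economic dispatch. Section \ref{sec:lower} contains the lower bounds. Section \ref{sec:conclusion} summarizes the results and what remains open.

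\textbf{Notation}: We write $\|\cdot\|$ for the Euclidean norm and $1_n$ for the all-one vector, and set $\Pi=I_n-\frac1n1_n1_n^\T$. For $A\succeq0$, $A^\dagger$ is the pseudoinverse and $\|v\|_A^2=v^\T Av$. An $n\times n$ matrix acts on $\R^{np}$ through its Kronecker product with $I_p$, but traces always refer to the $n\times n$ matrix. The subdifferential of $g$ is $\partial g$. The symbol $\asymp$ means equality up to constant factors.

\section{Consensus Optimization}\label{sec:consensus}
This section describes the placement model and the algorithm. The analysis reduces the error to two scalars that depend on the edge weights, and then constructs weights that make both small.

\subsection{Problem Formulation}
Let $(\mathcal V,\mathcal E)$ be a connected undirected graph with $\mathcal V=\{1,\dots,n\}$, $n\ge2$, and hop distance $\dist$. Agent $i$ holds a function $g_i:\R^p\to(-\infty,+\infty]$, which includes the indicator of its local constraint set. The problem is
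\begin{equation}\label{P}
\min_{y\in\R^{np}}\ G(y)=\sum_{i=1}^n g_i(y_i)\quad\text{s.t.}\quad y_1=\dots=y_n .
\end{equation}

\begin{assumption}\label{as:convex}
Each $g_i$ is closed, proper and convex. There are $\delta^*\in\R^p$ and $s_i^*\in\partial g_i(\delta^*)$ with $\sum_i s_i^*=0$. The constants $R,\sigma>0$ satisfy $\|\delta^*\|\le R$ and $\frac1n\sum_i\|s_i^*\|^2\le\sigma^2$.
\end{assumption}

Thus $y^*=1_n\otimes\delta^*$ solves \eqref{P}.

\begin{assumption}\label{as:random}
A fixed list of $n$ local problems, called the population, is assigned to the nodes by a uniformly random bijection. Each $s_i^*$ moves with its local problem.
\end{assumption}

The population is arbitrary and unknown to the algorithm. Independent and identically distributed data, and more generally exchangeable data, reduce to this model by conditioning on the unordered list.

\subsection{Algorithm Development}
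Fix an integer $K\ge1$, edge weights $w_e\ge0$ and node weights $\gamma_i\ge0$. Let $W$ be the weighted Laplacian, and define
\begin{equation*}
\eta_i=4W_{ii}+\gamma_i,\quad H=\diag(\eta_i),\quad \Omega=H-W,\quad Q=KW+\frac1K\Omega .
\end{equation*}
We require $\eta_i>0$ for all $i$. From $W\preceq2\diag(W_{ii})$ we get
\begin{equation}\label{order}
\Omega\succeq \tfrac12H,\qquad \Omega\succeq\diag(\gamma_i),\qquad 0\prec Q\preceq KH .
\end{equation}
On $\R^{np}\times\operatorname{range}W$, let $\mathcal T$ map $\bar z=(\bar y,\bar\lambda)$ to $z=(y,\lambda)$, where
\begin{equation*}
y=\argmin_{v}\Big\{G(v)-\langle\bar\lambda-W\bar y,v\rangle+\tfrac12\|v-\bar y\|_H^2\Big\},\qquad \lambda=\bar\lambda-Wy .
\end{equation*}
This is one step of the method of \cite{qiu}, with node-dependent proximal parameters. We multiply the state by a factor $q_k\in[0,1)$ before each step:
\begin{equation}\label{iter}
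z_0=0,\qquad z_{k+1}=\mathcal T(q_kz_k).
\end{equation}
Algorithm \ref{alg1} gives the local form of \eqref{iter}.

\begin{algorithm}[ht]
\caption{}\label{alg1}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} $y_{i,0}=\lambda_{i,0}=t_{i,0}=0$ for all $i\in\mathcal V$.
\FOR{$k=0,1,\dots$, at every agent $i$,}
\STATE Form $v_{i,k}=q_k\big(y_{i,k}+(\lambda_{i,k}-t_{i,k})/\eta_i\big)$.
\STATE Compute $y_{i,k+1}=\argmin_\xi\{g_i(\xi)+\frac{\eta_i}2\|\xi-v_{i,k}\|^2\}$.
\STATE Exchange $y_{i,k+1}$ with the neighbors and form $t_{i,k+1}=\sum_{j:\{i,j\}\in\mathcal E}w_{ij}(y_{i,k+1}-y_{j,k+1})$.
\STATE Set $\lambda_{i,k+1}=q_k\lambda_{i,k}-t_{i,k+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The weights will enter the error bounds only through
\begin{equation}\label{ab}
a=\frac{1_n^\T Q1_n}{n}=\frac{\tr H}{nK},\qquad b=\frac{\tr(\Pi Q^{-1})}{n},\qquad \varepsilon=R^2a+2\sigma^2b .
\end{equation}
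Multiplying all weights by $\theta>0$ replaces $(a,b)$ by $(\theta a,b/\theta)$.

\subsection{Convergence Analysis}
For pairs $z=(y,\lambda)$ we use the norm $\|z\|^2=\|y\|_\Omega^2+\|\lambda\|_{W^\dagger}^2$ and its inner product. By the optimality condition of the $y$-step, $z=\mathcal T(\bar z)$ if and only if
\begin{equation}\label{char}
\bar\lambda-\lambda=Wy,\qquad s:=\lambda+\Omega(\bar y-y)\in\partial G(y).
\end{equation}
For two inputs $\bar z,\bar z'$, this gives
$\langle(\bar z-\bar z')-(z-z'),z-z'\rangle=\langle s-s',y-y'\rangle\ge0$.
Hence $\mathcal T$ is nonexpansive. We write $s_k$ for the subgradient in \eqref{char} at the step that produces $z_k$.

The first lemma is deterministic. It compares the iterates with an approximate fixed point, whose norm can be far smaller than that of any exact one.

\begin{lemma}\label{lem1}
Let Assumption \ref{as:convex} hold, let $q_k=k/(k+2)$, and put $B^2=\|y^*\|_Q^2+\|s^*\|_{Q^{-1}}^2$. Then
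\begin{equation}\label{key}
\|y_K\|_Q^2+\|s_K\|_{Q^{-1}}^2\le85B^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $u=Q^{-1}s^*$ and $\tilde z=(y^*,KWu)$. Since $Wy^*=0$ and $KWu+\Omega u/K=s^*$, relation \eqref{char} shows that $\tilde z=\mathcal T(\tilde z+(u/K,0))$. Moreover,
\[
\|\tilde z\|^2+\|u\|_\Omega^2=\|y^*\|_\Omega^2+K^2\|u\|_W^2+\|u\|_\Omega^2=KB^2 .
\]
Nonexpansiveness gives
\[
\|z_{k+1}-\tilde z\|\le q_k\|z_k-\tilde z\|+(1-q_k)\|\tilde z\|+\|u\|_\Omega/K .
\]
By induction, $\|z_k-\tilde z\|\le\|\tilde z\|+k\|u\|_\Omega/K$. Therefore
\[
A:=\max_{k\le K}\|z_k\|\le2\|\tilde z\|+\|u\|_\Omega\le\sqrt{5K}\,B .
\]

Next we bound the last residual, as in \cite{sabach}. Let $\Delta_0=0$ and $\Delta_k=\|q_kz_k-q_{k-1}z_{k-1}\|$. We have $q_0=0$, and $\|z_k-z_{k-1}\|\le\Delta_{k-1}$ for $k\ge2$. Hence, for $1\le k\le K$,
\[
\Delta_k\le q_{k-1}\|z_k-z_{k-1}\|+(q_k-q_{k-1})A\le\frac{k-1}{k+1}\Delta_{k-1}+\frac{2A}{(k+1)(k+2)} .
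\]
Multiplying by $k(k+1)$ and summing yields $\Delta_K\le2A/(K+1)$. With $\bar z=(\bar y,\bar\lambda)=q_{K-1}z_{K-1}$, it follows that
\[
\|z_K-\bar z\|\le(1-q_K)A+\Delta_K\le4A/K .
\]

By \eqref{char}, $\|y_K\|_Q^2=K\|\bar\lambda-\lambda_K\|_{W^\dagger}^2+\|y_K\|_\Omega^2/K$. Also, for every $v$,
\[
\langle s_K,v\rangle\le\|\lambda_K\|_{W^\dagger}\|v\|_W+\|\bar y-y_K\|_\Omega\|v\|_\Omega
\le\Big(\frac{\|\lambda_K\|_{W^\dagger}^2}{K}+K\|\bar y-y_K\|_\Omega^2\Big)^{1/2}\|v\|_Q ,
\]
which bounds $\|s_K\|_{Q^{-1}}$. The left side of \eqref{key} is thus at most
$K\|z_K-\bar z\|^2+\|z_K\|^2/K\le17A^2/K\le85B^2$.
\end{proof}

The second lemma chooses the weights. The idea is that a random imbalance, once averaged over $4^j$ agents, has size $2^{-j}$. Only this small remainder has to travel to the next scale.

\begin{lemma}\label{lem2}
For every connected graph and every $K\ge1$, there are weights, depending only on the graph and $K$, for which $a\le32\Psi(K)$ and $b\le36\Psi(K)$.
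\end{lemma}
\begin{proof}
Let $m=\min\{K,D\}$, and let $J$ be the least integer with $4^J>n$. For $1\le j\le J$, let $r_{ij}$ be the least $r$ with $V_i(r)\ge4^j$, so that $r_{ij}\le D$ for $j<J$ and $r_{iJ}=\infty$. Put $\tau_{ij}=\min\{r_{ij},m\}$. This is the number of integers $0\le r<m$ with $V_i(r)<4^j$. Exchanging sums gives
\begin{equation}\label{tau}
\sum_{i,j}2^{-j}\tau_{ij}\le\sum_i\sum_{r<m}\frac2{\sqrt{V_i(r)}}=2nK\Psi(K).
\end{equation}

\emph{Clusters.} At a level $j<J$, call node $i$ active if $r_{ij}\le K$. Scan the active nodes in nondecreasing order of $r_{ij}$, and make $i$ a center unless an earlier center lies within distance $2r_{ij}$. Distinct centers $c,c'$ satisfy $\dist(c,c')>2\max\{r_{cj},r_{c'j}\}$. Every node in the ball of radius $r_{cj}$ around $c$ therefore has $c$ as its unique nearest center. Assign all active nodes, and all nodes in these balls, to a nearest center. This produces disjoint clusters with at least $4^j$ nodes each. At level $J$, take one cluster $\mathcal V$ with an arbitrary center if $K\ge D$, and no cluster if $K<D$.

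At every level, a clustered node $i$ is within distance $2\tau_{ij}$ of its center. For an active node this follows from the scan. In the other cases the distance is at most $m=\tau_{ij}$. Unclustered nodes occur only if $K<D$, and they have $\tau_{ij}=K$.

\emph{Weights.} Start from zero weights. For each level $j$ and each clustered node $i$, add $2^{-j}$ to $w_e$ along a shortest path from $i$ to its center. For each unclustered node $i$, add $K2^{-j}$ to $\gamma_i$. Level $J$ ensures that all $\eta_i>0$. By \eqref{tau},
\begin{equation}\label{total}
\sum_ew_e+\sum_i\gamma_i\le4nK\Psi(K).
\end{equation}
Since $\tr H=8\sum_ew_e+\sum_i\gamma_i$, we obtain $a\le32\Psi(K)$.

\emph{Routing.} Let $\xi^0\in\R^n$ be a centered Gaussian vector with covariance $\Pi$, so that $nb=\E\|\xi^0\|_{Q^{-1}}^2$. Let $\xi^j=P_j\xi^{j-1}$, where $P_j$ averages within each cluster of level $j$ and sets the other entries to zero. Each $P_j$ is an orthogonal projection, so every $\xi^j$ has covariance at most $I_n$. For $j<J$, the cluster sizes then imply that each entry of $\xi^j$ has standard deviation at most $2^{-j}$.

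Furthermore, $\xi^J=0$. This is clear if $K<D$. If $K\ge D$, all nodes are clustered at all levels, so the sum of the entries stays zero, and $P_J$ is the global average. Consequently, $\zeta^j=\xi^{j-1}-\xi^j$ satisfies $\sum_j\zeta^j=\xi^0$, and each entry of $\zeta^j$ has standard deviation at most $3\cdot2^{-j}$.

The vector $\zeta^j$ sums to zero on every cluster of level $j$. Writing $c(i,j)$ for the center of $i$, we have for all $v\in\R^n$
\begin{align*}
\langle\xi^0,v\rangle&=\sum_j\Big(\sum_{i\text{ clustered}}\zeta_i^j(v_i-v_{c(i,j)})+\sum_{i\text{ unclustered}}\zeta_i^jv_i\Big)\\
&=\sum_{e}\phi_e(v_{e^+}-v_{e^-})+\sum_i\psi_iv_i ,
\end{align*}
where $e^\pm$ are the endpoints of $e$ and the differences have been telescoped along the chosen paths. By Minkowski's inequality, $\E\phi_e^2\le9w_e^2$ and $\E\psi_i^2\le9\gamma_i^2/K^2$. Terms with zero weight vanish and are omitted. Since $Q\succeq KW+\diag(\gamma_i)/K$, the Cauchy--Schwarz inequality gives
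\[
\|\xi^0\|_{Q^{-1}}^2\le\sum_e\frac{\phi_e^2}{Kw_e}+\sum_i\frac{K\psi_i^2}{\gamma_i}.
\]
Taking expectations and using \eqref{total} yields $nb\le36n\Psi(K)$.
\end{proof}

We call the weights of Lemma \ref{lem2}, multiplied by $\sigma/R$, the \emph{multiscale weights}. They satisfy
\begin{equation}\label{tuned}
a\le32\frac\sigma R\Psi(K),\qquad\varepsilon\le104\,\sigma R\,\Psi(K).
\end{equation}

\begin{theorem}\label{thm1}
Let Assumptions \ref{as:convex} and \ref{as:random} hold and let $q_k=k/(k+2)$. Then
\[
\frac1n\E\big|G(y_K)-G(y^*)\big|\le52\varepsilon,\qquad \frac1n\E\|y_K\|_W^2\le\frac{85\varepsilon}K .
\]
\end{theorem}
\begin{proof}
Since $\sum_is_i^*=0$, random placement gives $\E\langle s_i^*,s_j^*\rangle=\frac{\|s^*\|^2}{n-1}\Pi_{ij}$. Hence
\begin{equation}\label{EB}
\E B^2\le nR^2a+2\sigma^2\tr(\Pi Q^{-1})=n\varepsilon .
\end{equation}
Convexity and $\langle s^*,y^*\rangle=0$ give
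\[
\langle s^*,y_K\rangle\le G(y_K)-G(y^*)\le\langle s_K,y_K\rangle-\langle s_K,y^*\rangle .
\]
By Lemma \ref{lem1}, both outer terms are at most $(\frac{85}2+\sqrt{85})B^2\le52B^2$ in absolute value. Also $K\|y_K\|_W^2\le\|y_K\|_Q^2\le85B^2$. Now apply \eqref{EB}.
\end{proof}

Theorem \ref{thm1} uses the error measures of \cite{qiu}. On a large graph, agreement between neighbors does not imply agreement between distant agents, so these measures do not show that an agent's iterate is good for the other agents' functions. The next theorem provides such a guarantee for $\bar g=\frac1n\sum_jg_j$, using constant damping.

\begin{theorem}\label{thm2}
Let Assumptions \ref{as:convex} and \ref{as:random} hold, and let all $g_i$ have the same domain and be $L$-Lipschitz on it. Let $K\ge2$, $q_k\equiv1-1/K$ and $\bar b=\frac1n\tr Q^{-1}$. Then, for all $k\ge K\ln K$,
\begin{equation}\label{global}
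\frac1n\sum_{i=1}^n\E\big[\bar g(y_{i,k})-\bar g(\delta^*)\big]\le R^2a+8L^2\bar b .
\end{equation}
There are weights for which the right side is at most $320LR\,(\Psi(K)+n^{-1/2})$.
\end{theorem}
\begin{proof}
The map $z\mapsto\mathcal T((1-1/K)z)$ is a contraction. By \eqref{char}, its fixed point $\hat z=(\hat y,\hat\lambda)$ satisfies $\hat\lambda=-KW\hat y$ and $-Q\hat y\in\partial G(\hat y)$. Thus $\hat y$ minimizes $G+\frac12\|\cdot\|_Q^2$, and $\|\hat z\|^2=K\|\hat y\|_Q^2$.

Fix $i,j$. Let $G'$ and $\hat y'$ be the objective and the minimizer after $g_i$ and $g_j$ are exchanged, and let $h=\hat y'-\hat y$. Adding the strong convexity inequalities of the two problems gives
\[
\|h\|_Q^2\le(G-G')(\hat y')-(G-G')(\hat y)\le2L(\|h_i\|+\|h_j\|).
\]
With $\beta_i^2=[Q^{-1}]_{ii}$ we have $\|h_i\|\le\beta_i\|h\|_Q$, and so $\|h_i\|\le2L\beta_i(\beta_i+\beta_j)$. The exchange preserves the law of the placement, so $\E g_j(\hat y_i)=\E g_i(\hat y_i')$. Therefore
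\[
\E\Big[\sum_i\bar g(\hat y_i)-G(\hat y)\Big]=\frac1n\sum_{i,j}\E\big[g_j(\hat y_i)-g_i(\hat y_i)\big]\le\frac{2L^2}n\sum_{i,j}\beta_i(\beta_i+\beta_j)\le4nL^2\bar b .
\]
The optimality of $\hat y$ gives $G(\hat y)+\frac12\|\hat y\|_Q^2\le n\bar g(\delta^*)+\frac12nR^2a$. With $U=\frac12R^2a+4L^2\bar b$, we conclude that
\begin{equation}\label{stab}
\E\sum_i\big[\bar g(\hat y_i)-\bar g(\delta^*)\big]+\tfrac12\E\|\hat y\|_Q^2\le nU ,
\end{equation}
where both terms on the left are nonnegative.

For $k\ge K\ln K$, contraction gives $\|z_k-\hat z\|\le\|\hat z\|/K=\|\hat y\|_Q/\sqrt K$. By \eqref{order}, $\tr H^{-1}\le Kn\bar b$ and $H\preceq2\Omega$. Hence
\[
\sum_i\|y_{i,k}-\hat y_i\|\le\sqrt{\tr H^{-1}}\,\|y_k-\hat y\|_H\le\sqrt{2n\bar b}\,\|\hat y\|_Q .
\]
By \eqref{stab}, $L$ times the expectation of this sum is at most $2n\sqrt{L^2\bar bU}\le nU$. Since $\bar g$ is $L$-Lipschitz, \eqref{global} follows.

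Finally, take the weights of Lemma \ref{lem2} and add $K/\sqrt n$ to every $\gamma_i$. This adds $I_n/\sqrt n$ to $Q$. Then $a\le32\Psi(K)+n^{-1/2}$ and $\bar b=b+1_n^\T Q^{-1}1_n/n^2\le36\Psi(K)+n^{-1/2}$. Multiplying all weights by $L/R$ proves the last claim.
\end{proof}

\begin{remark}[Equal weights]\label{rem:equal}
On sparse graphs, the rate $1/\sqrt K$ needs no knowledge of the topology. Take $w_e\equiv w$ and $\gamma_i\equiv0$. Let $W_0$ be the unweighted Laplacian and $\kappa$ the average degree. Then $a=4w\kappa/K$ and $Q\succeq wQ_0$, where $Q_0=KW_0+I_n/K$. Let $v\perp1_n$ with $v_i>0$. Telescoping the squared positive part of $v$ along a simple path from $i$ to a nonpositive entry gives $v_i^2\le2\|v\|\|v\|_{W_0}\le\|v\|_{Q_0}^2$. Since $Q_0$ commutes with $\Pi$, this means $[\Pi Q_0^{-1}]_{ii}\le1$, so $b\le1/w$. The choice $w=\sigma\sqrt K/R$ gives
\[
\varepsilon\le(4\kappa+2)\sigma R/\sqrt K .
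\]
On the square two-dimensional torus, the eigenvalues of $W_0$ are of order $\|l\|^2/n$ for $l\in\mathbb Z^2$, $\|l\|_\infty\le\sqrt n/2$. Summing over $l\neq0$ gives $b=O(\ln(2K)/(wK))$. The choice $w=\sigma\sqrt{\ln(2K)}/R$ then gives $\varepsilon=O(\sigma R\sqrt{\ln(2K)}/K)$.
\end{remark}

\begin{remark}[Tuning]
The multiscale weights are computed once, before the data are seen. Misjudging $\sigma/R$ by some factor increases $\varepsilon$ by at most that factor. If $K$ is not known in advance, one can run the method for $K=1,2,4,\dots$ and report the last completed run, at the cost of a constant factor.
\end{remark}

\section{Extension to Economic Dispatch}\label{sec:dispatch}
Lemma \ref{lem1} controls the subgradient as well as the iterate. Through the duality used in \cite{nedic,qiu}, this gives bounds on the generator outputs themselves.

\subsection{Problem Formulation}
Agent $i$ has a demand $d_i\in\R^p$ and a cost $f_i$, which includes the indicator of its operating set $X_i$. A bus without a generator has $X_i=\{0\}$. The problem is
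\begin{equation}\label{ED}
\min_x\ f(x)=\sum_{i=1}^nf_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^n(x_i-d_i)=0 .
\end{equation}

\begin{assumption}\label{as:ed}
Each $f_i$ is closed, proper and convex. Problem \eqref{ED} has a solution $x^*$ and a multiplier $\delta^*$ with $-\delta^*\in\partial f_i(x_i^*)$ for all $i$. Moreover, $\|\delta^*\|\le R$ and $\frac1n\sum_i\|x_i^*-d_i\|^2\le\sigma^2$.
\end{assumption}

When a solution exists, Slater's condition provides the multiplier. The constant $R$ bounds the clearing price, and $\sigma$ bounds the root-mean-square net injection. Assumption \ref{as:random} now refers to the pairs $(f_i,d_i)$.

\subsection{Primal-Dual Relationship}
Let $g_i(\delta)=f_i^*(-\delta)+\langle\delta,d_i\rangle$, where $f_i^*$ is the convex conjugate. Then
\begin{equation}\label{dual}
d_i-x_i\in\partial g_i(y_i)\iff-y_i\in\partial f_i(x_i).
\end{equation}
Hence Assumption \ref{as:ed} implies Assumption \ref{as:convex}, with $s^*=d-x^*$.

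\subsection{Algorithm Development}
Algorithm \ref{alg2} performs the local step of Algorithm \ref{alg1} in terms of $f_i$. Its $x$-step gives $-y_{i,k+1}\in\partial f_i(x_{i,k+1})$. By \eqref{dual}, $\eta_i(v_{i,k}-y_{i,k+1})=d_i-x_{i,k+1}\in\partial g_i(y_{i,k+1})$. The two algorithms therefore generate the same $z_k$, and $s_k=d-x_k$.

\begin{algorithm}[ht]
\caption{}\label{alg2}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} $y_{i,0}=\lambda_{i,0}=t_{i,0}=0$ for all $i\in\mathcal V$.
\FOR{$k=0,1,\dots,K-1$, at every agent $i$,}
\STATE Set $q_k=k/(k+2)$ and $v_{i,k}=q_k\big(y_{i,k}+(\lambda_{i,k}-t_{i,k})/\eta_i\big)$.
\STATE Compute $x_{i,k+1}=\argmin_\xi\{f_i(\xi)+\frac1{2\eta_i}\|\xi-d_i+\eta_iv_{i,k}\|^2\}$.
\STATE Set $y_{i,k+1}=v_{i,k}+(x_{i,k+1}-d_i)/\eta_i$ and exchange it with the neighbors.
\STATE Update $t_{i,k+1}$ and $\lambda_{i,k+1}$ as in Algorithm \ref{alg1}.
\ENDFOR
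\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}
\begin{theorem}\label{thm3}
Under Assumptions \ref{as:random} and \ref{as:ed}, the last iterate of Algorithm \ref{alg2} satisfies $x_{i,K}\in X_i$ for all $i$, and
\[
\frac1n\E\big|f(x_K)-f(x^*)\big|\le52\varepsilon,\qquad
\frac1n\E\Big\|\sum_{i=1}^n(x_{i,K}-d_i)\Big\|\le\sqrt{85a\varepsilon}.
\]
With the multiscale weights, these errors are at most $C\sigma R\Psi(K)$ and $C\sigma\Psi(K)$, respectively, for an absolute constant $C$. In particular, both are $O(1/\sqrt K)$ uniformly over all connected graphs and all $p$.
\end{theorem}
\begin{proof}
The $x$-step keeps $x_{i,K}$ in $X_i$. We have $-y_K\in\partial f(x_K)$, $-y^*\in\partial f(x^*)$, $x^*-x_K=s_K-s^*$ and $\langle y^*,s^*\rangle=0$. Convexity then gives
\[
\langle y^*,s_K\rangle\le f(x_K)-f(x^*)\le\langle y_K,s_K\rangle-\langle y_K,s^*\rangle .
\]
By Lemma \ref{lem1}, $|f(x_K)-f(x^*)|\le52B^2$. For every unit vector $v\in\R^p$,
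\[
\Big\langle\sum_i(d_i-x_{i,K}),v\Big\rangle=\langle s_K,1_n\otimes v\rangle\le\|s_K\|_{Q^{-1}}\sqrt{na}\le\sqrt{85na}\,B .
\]
Taking expectations and using \eqref{EB} proves the two bounds. The remaining claims follow from \eqref{tuned} and \eqref{universal}.
\end{proof}

Theorems \ref{thm1} and \ref{thm3} use randomness only through \eqref{EB}. They remain valid for spatially correlated data, provided that the matrix $[\E\langle s_i^*,s_j^*\rangle]$ is at most $2\sigma^2\Pi$.

\section{Lower Bounds}\label{sec:lower}
We now compare these rates with those of other algorithms, which may know the whole graph. By rescaling, we take $\sigma=L=R=1$. Both proofs use random instances whose law is invariant under permutations of the nodes. Such a law is a mixture of random placements, so a lower bound on its expected error also holds for some fixed population.

\subsection{Arbitrary Algorithms}
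After $k$ rounds, the output of an agent depends only on the data within distance $k$ and on the algorithm's own randomness. The first bound uses nothing else. It allows unlimited computation and messages, and it holds for scalar dispatch with identical generators.

\begin{theorem}\label{thm4}
Let $V=\max_iV_i(k)$ and $n\ge1600V$. For every $k$-round algorithm, there is a population with $p=1$, satisfying Assumption \ref{as:ed}, for which
\[
\frac1n\E|f(x)-f(x^*)|\ge\frac1{40\sqrt V}.
\]
\end{theorem}
\begin{proof}
Let $f_i(\xi)=|\xi|$ on $X_i=[-2,2]$. Under the law $P_t$, $t\ge0$, let the demands be independent with $P_t(d_i=\pm1)=e^{\pm t}/(2\cosh t)$. Write $\bar d=\frac1n\sum_id_i$. Then $x_i^*=\bar d$ is optimal, $f(x^*)=n|\bar d|$, and Assumption \ref{as:ed} holds.

Put $\theta=V^{-1/2}$ and $u(t)=\frac1n\sum_i\E_t|x_i|$. Suppose that the expected per-agent error is below $\theta/40$ for every population. Since $\big|\E_t|\bar d|-\tanh t\big|\le n^{-1/2}\le\theta/40$, we get
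\begin{equation}\label{u}
|u(t)-\tanh t|\le\theta/20\qquad\text{for all }t\ge0 .
\end{equation}
For a configuration $\omega$ of $m\le V$ demands,
\[
P_\theta(\omega)^2=(1+\tanh^2\theta)^mP_0(\omega)P_{2\theta}(\omega)\le e\,P_0(\omega)P_{2\theta}(\omega).
\]
The conditional mean of $|x_i|$, given the demands within distance $k$ of $i$, is nonnegative and does not depend on $t$. The Cauchy--Schwarz inequality over the pairs $(i,\omega)$ therefore gives $u(\theta)^2\le e\,u(0)\,u(2\theta)$. As $\theta\le1$, we have $\tanh\theta\ge0.76\,\theta$. So \eqref{u} implies $0.71^2\le e\cdot0.05\cdot2.05$, which is false.
\end{proof}

\subsection{Black-Box Algorithms}
When balls grow quickly, the agents can see enough data, and the remaining obstacle is the optimization itself. We use a span model in the style of \cite{arjevani,scaman}. Each agent has a memory, which is a subspace of $\R^p$. It starts as $\operatorname{span}\{d_i\}$ for dispatch and as $\{0\}$ for consensus. In a local step, the agent picks $v$ in its memory and $\eta>0$, and adds the minimizer of its local function plus $\frac\eta2\|\cdot-v\|^2$. In a communication round, it adds the memories of its neighbors. Any number of local steps is allowed between rounds. The output must lie in the memory and in the local constraint set. Algorithms \ref{alg1} and \ref{alg2} belong to this class.

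Define the smoothed volume $Z(r)=\max_i\sum_je^{-\dist(i,j)/r}$.

\begin{theorem}\label{thm5}
Let $0<r\le k$ and $n\ge12Z(r)$. For every $k$-round black-box dispatch algorithm, there is a population satisfying Assumption \ref{as:ed}, in some dimension $p$, for which
\[
\frac1n\E\Big\|\sum_i(x_i-d_i)\Big\|\ge\frac{r}{125\,k\sqrt{Z(r)}} .
\]
For black-box consensus algorithms, the same lower bound holds for the left side of \eqref{global}, with a population of the kind considered in Theorem \ref{thm2}.
\end{theorem}
\begin{proof}
\emph{Instances.} Let $N=\lceil k/r\rceil$, $M=\lceil11Z(r)\rceil\le12Z(r)\le n$ and $p=M(N+1)$. Index the coordinates by a chain $c\in\{1,\dots,M\}$ and a level $j\in\{1,\dots,N+1\}$, with unit vectors $e_{c,j}$. Define the links
\[
\ell_{c,j}=e_{c,j}-e_{c,j+1}\quad(j\le N),\qquad \ell_{c,N+1}=e_{c,N+1}.
\]
Independently for each $j$, draw $c_j:\mathcal V\to\{1,\dots,M\}$ uniformly among the maps that take each value at least $\lfloor n/M\rfloor$ times. Agent $i$ holds the links $\ell_{c_j(i),j}$. Each link has more than $n/(2M)$ holders, and a given agent holds it with probability $1/M$.

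For dispatch, let the cost be zero on
\[
X_i=\Big\{\sum_{j=1}^{N+1}u_j\ell_{c_j(i),j}:\ |u_j|\le1\Big\},\qquad\text{and let}\quad d_i=\frac1{2M}\sum_ce_{c,1}.
\]
Sharing a total coefficient $n/(2M)$ equally among the holders of each link meets the demand, with all $|u_j|<1$. So Slater's condition holds, and $\delta^*=0$ is a multiplier. For consensus, let
\[
g_i(y)=\sum_{j=1}^N|\langle\ell_{c_j(i),j},y\rangle|-\langle d_i,y\rangle\quad\text{on }\{\|y\|\le1\}.
\]
The number $L_0=3\sqrt{N+1}$ bounds both $\|x_i-d_i\|$ on $X_i$ and the Lipschitz constant of $g_i$. We rescale by $L_0$ at the end.

\emph{Reachable coordinates.} Let $S_i(t)$ consist of all coordinates $(c,1)$, and of those $(c,j)$ for which there are agents $i_1,\dots,i_{j-1}$ and $i_j=i$ such that
\[
i_l\text{ holds }\ell_{c,l}\ \text{ for all }l<j,\qquad\sum_{l<j}\dist(i_l,i_{l+1})\le t .
\]
If agent $i$ holds $\ell_{c,j}$ with $j\le N$, then $S_i(t)$ contains both or neither of $(c,j)$ and $(c,j+1)$. One direction follows by appending $i$ to the sequence, and the other from the triangle inequality.

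Changing the signs of all coordinates outside $S_i(t)$ therefore leaves $X_i$, $d_i$ and $g_i$ unchanged. Since the minimizer in a local step is unique, it is supported in $S_i(t)$ whenever $v$ is. Also $S_{i'}(t)\subseteq S_i(t+1)$ when $\dist(i,i')\le1$. By induction, the memory of agent $i$ after $k$ rounds is supported in $S_i(k)$.

The levels are independent, so a union bound gives
\begin{equation}\label{reach}
\mathbb P\big[(c,N+1)\in S_i(k)\big]\le\frac{e^{k/r}}{M^N}\sum_{i_1,\dots,i_N}\prod_{l=1}^Ne^{-\dist(i_l,i_{l+1})/r}\le\Big(\frac{eZ(r)}M\Big)^N\le\frac14 ,
\end{equation}
where $i_{N+1}=i$.

\emph{Dispatch.} The sum of the coordinates of $x_i$ equals their sum over $S_i(k)$. Each link of agent $i$ with $j\le N$ contributes zero to the latter sum. Hence $\langle1_p,x_i\rangle$ is at most one, and it is zero unless $(c_{N+1}(i),N+1)\in S_i(k)$. Since $c_{N+1}$ is independent of $S_i(k)$, \eqref{reach} gives $\E\langle1_p,x_i\rangle\le\frac14$. On the other hand, $\langle1_p,d_i\rangle=\frac12$. The expected per-agent mismatch is thus at least $1/(4\sqrt p)$.

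\emph{Consensus.} For $\|y\|\le1$,
\[
\bar g(y)\ge\frac1{2M}\sum_c\Big(\sum_{j\le N}|y_{c,j}-y_{c,j+1}|-y_{c,1}\Big)\ge-\frac1{2M}\sum_c\min_j|y_{c,j}| .
\]
Let $m_i$ be the number of chains with $(c,N+1)\in S_i(k)$. At the output of agent $i$, the last sum is at most $\sqrt{m_i/(N+1)}$ by the Cauchy--Schwarz inequality. Since $\E m_i\le M/4$, we get $\E\bar g(y_i)\ge-1/(4\sqrt p)$. But $\bar g(1_p/\sqrt p)=-1/(2\sqrt p)$, so the expected gap is again at least $1/(4\sqrt p)$.

After rescaling, both errors are at least $1/(4\sqrt pL_0)=1/(12(N+1)\sqrt M)$. The claim follows from $N+1\le3k/r$ and $M\le12Z(r)$.
\end{proof}

\subsection{Optimal Rates}
For a given graph, let $e^*(k)$ be the infimum over $k$-round black-box algorithms of the supremum, over all dimensions and all populations satisfying Assumption \ref{as:ed}, of
\[
\frac1n\E\Big[\,|f(x)-f(x^*)|+\Big\|\sum_i(x_i-d_i)\Big\|\,\Big].
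\]
Theorem \ref{thm3} gives $e^*(k)=O(\Psi(k))$ on every graph.

\begin{corollary}\label{cor}
(i) Suppose that $V_i(r)\asymp(r+1)^\nu$ for all $i$ and $0\le r\le D$, and that $n$ is large enough in terms of $\nu$ and the implied constants. Let $m=\min\{k,D\}$. Then, for all $k\ge1$,
\[
e^*(k)\asymp\frac{m^{1-\nu/2}}k\quad\text{if }\nu<2,\qquad\qquad e^*(k)\asymp\frac1k\quad\text{if }\nu>2 .
\]
If $\nu=2$, then $e^*(k)$ lies between constant multiples of $1/k$ and $\ln(2m)/k$. If $\nu<2$ and $k/D$ is below a small constant, the rate $k^{-\nu/2}$ is optimal among all algorithms, already for $p=1$.

(ii) On a vertex-transitive graph of degree $\kappa$ with $n\ge24(\kappa+1)$, we have $e^*(k)\ge c_\kappa\Psi(k)/\ln^2(2k)$, where $c_\kappa>0$ depends only on $\kappa$.
\end{corollary}
\begin{proof}
(i) The upper bounds follow by evaluating \eqref{Psi}. For the lower bounds, summation by parts gives
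\[
Z(r)=\max_i\,(1-e^{-1/r})\sum_{t\ge0}e^{-t/r}V_i(t)=O((r+1)^\nu).
\]
Apply Theorem \ref{thm5} with $r=1$ if $\nu\ge2$, and with $r$ a small constant multiple of $m$ if $\nu<2$. Its size condition holds because $n\asymp(D+1)^\nu$ is large. The last assertion is Theorem \ref{thm4}.

(ii) Write $V=V_i$. Since $V(r+r')\le V(r)V(r')$, for every integer $r\ge1$,
\[
Z\Big(\frac r{\ln(2V(r))}\Big)\le\sum_{l\ge0}\frac{V(r)^{l+1}}{(2V(r))^{l}}=2V(r).
\]
Let $r_0\ge1$ be the largest integer with $V(r_0)\le n/24$. Let $S$ be the maximum of $r/\sqrt{V(r)}$ over the integers $1\le r\le\min\{k,r_0\}$. Then $S\ge(\kappa+1)^{-1/2}$, so the maximizer has $V(r)\le(\kappa+1)k^2$. By Theorem \ref{thm5}, $e^*(k)$ is at least a constant multiple of $S/(k\ln(2k))$.

It remains to bound $k\Psi(k)$. The terms of \eqref{Psi} with $r\le r_0$ contribute at most $1+S(1+\ln k)$. Terms with $r>r_0$ occur only if $k>r_0$, and then they contribute at most $DS/r_0$. Fewer than $24$ disjoint balls of radius $r_0+1$ fit in the graph, so $D\le24(2r_0+3)$. Hence $k\Psi(k)=O(S\ln(2k))$, which proves the claim.
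\end{proof}

For example, on a ring or on the path-like topology used in \cite{qiu}, the optimal rate is $\min\{1/\sqrt k,\sqrt n/k\}$. On cubic grids of any fixed dimension at least three, it is $1/k$.

\section{Conclusion}\label{sec:conclusion}
When agents are placed at random, the number of rounds needed for a given per-agent accuracy does not grow with the network. A weighted and damped linearized method of multipliers attains the non-ergodic rate $\Psi(k)\le2/\sqrt k$ on every connected graph, for nonsmooth consensus optimization and for economic dispatch. The lower bounds show that this dependence on the growth of balls is intrinsic, with a change of regime at quadratic growth.

Some gaps remain. On the two-dimensional torus, Remark \ref{rem:equal} and Corollary \ref{cor} only place the optimal dispatch rate between $1/k$ and $\sqrt{\ln(2k)}/k$. Theorem \ref{thm2} spends a logarithmic factor in rounds and stops at accuracy $1/\sqrt n$. We also do not know whether the undamped iteration of \cite{qiu} has a size-independent last-iterate cost bound.

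\end{document}
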